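# Every Support Recovery Algorithm Can Be Made Signal and Noise Statistics Oblivious

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support recovery guarantees in sparse linear regression usually assume that the algorithm is told the sparsity $k_0$, the noise variance $\sigma^2$, or both. We determine how much this knowledge can be worth. We give a polynomial time reduction, dithered residual ratio thresholding (DRRT), that runs an arbitrary algorithm on an arbitrary fixed design without $k_0$ or $\sigma^2$. Suppose the algorithm needs a signal to noise ratio (SNR) of $\lambda_*$ per coefficient when told $k_0$ and a bound on the noise level. Once the sample size exceeds a polynomial in $\lambda_*$ and logarithmic factors, DRRT needs only $\lambda_*+(8+o(1))\log(1/\alpha)$, where $\alpha$ is the added error probability. This cost does not grow with the dimension or the sparsity, and the constant 8 cannot be lowered. Under a weak identifiability condition, DRRT also keeps the recovery threshold of every algorithm, including the minimax threshold of the design, up to a factor $1+o(1)$. We also show that the original residual ratio thresholding rule can fail at arbitrarily high SNR.

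## 1. Introduction

Consider the linear model $y=X\beta+w$, where $X\in\mathbb R^{n\times p}$ is a known fixed matrix and $w\sim\mathcal N(0,\sigma^2I_n)$. The task is to find the support $S=\{j:\beta_j\ne0\}$, whose size is $k_0$. Orthogonal matching pursuit (OMP), subspace pursuit, LASSO, the Dantzig selector and best subset selection all have guarantees for this task, provided they are tuned with $k_0$ or $\sigma^2$. Information theoretic thresholds are usually computed with the same knowledge. A user seldom has it.

Kallummil and Kalyani (2018) proposed residual ratio thresholding (RRT) to run OMP without either quantity. They asked whether the idea extends to algorithms whose supports are not nested. Kallummil and Kalyani (2019) extended it to LASSO and to block and multiple vector forms of OMP. Both analyses compare sufficient conditions for particular algorithms. Both also rest on a probability bound that we show to be false.

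Other adaptive methods are tied to an algorithm or to a class of designs. Examples are the square root LASSO (Belloni et al., 2011), stopping rules for OMP (Ing and Lai, 2011; Stankewitz, 2024), and adaptive selectors for orthogonal and Gaussian designs (Butucea et al., 2018; Ndaoud and Tsybakov, 2020). Baraud et al. (2014) select among arbitrary estimators with unknown variance. Their guarantee concerns prediction and pays a complexity penalty for every variable. Splitting the rows (Wasserman and Roeder, 2009) does not give a general answer either. A guarantee for $X$ says nothing about a submatrix, and for $X=I_n$ the held out rows carry no information about the selected coefficients. A general positive answer is not obvious: for prediction, Verzelen (2012) proved that joint adaptation to $k_0$ and $\sigma^2$ is impossible when $k_0\log(p/k_0)\gg n$.

Our construction adds Gaussian noise to the response. With known variance, this is sample cloning or data fission (Nemirovski, 2000; Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2021). The conditional law behind Theorem 2 comes from that literature. It is used with unknown variance by Leiner and Ramdas (2024) and Dharamshi et al. (2024), and Dharamshi et al. (2026) build related tests by orthogonalization. Prediction from a noisier copy is also the idea of Moran et al. (2020). What we add is a way to calibrate the added noise using only the black box, and a power analysis that holds against arbitrary data dependent competitors.

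### 1.1 Contributions of this paper

The main result, Theorem 4, is a finite sample reduction from oblivious support recovery to support recovery with known $k_0$ and $\sigma^2$. It assumes nothing about how the given algorithm works, or about what it does with wrong inputs. It has two consequences.

- The price of obliviousness is an additive $(8+o(1))\log(1/\alpha)$ in SNR (Theorem 5). This is the SNR needed to detect one coefficient at a *known* location. The constant is optimal, and an additive loss of this order remains necessary when the original requirement is arbitrarily large (Theorem 7).
- One choice of parameters, depending only on $n$, preserves the large sample threshold of every algorithm, however fast $p$ grows (Theorem 6).

Section 2 sets up the problem and gives the counterexample to RRT. Section 3 presents DRRT and Section 4 its guarantees. The proofs are in the appendices.

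### 1.2 Notations used

We write $\mu=X\beta$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. The span of the columns indexed by $T$ is $V_T$, and $P_T^\perp$ projects onto its orthogonal complement. Norms and distances are Euclidean. $F_{a,b}$ is the distribution function of the Beta law $\mathbb B(a,b)$, and $\Phi=1-\bar\Phi$ is that of $\mathcal N(0,1)$. $\chi^2_d(\Lambda)$ is the law of $\|v+\xi\|^2$, where $\xi\sim\mathcal N(0,I_d)$ and $\|v\|^2=\Lambda$. The restricted isometry constant of order $k$ is $\delta_k$, and $\phi_k$ is the minimum of $\|Xb\|^2$ over $k$-sparse unit vectors.

## 2. Aware algorithms and residual ratio thresholding

### 2.1 Aware algorithms and the margin

**Definition 1.** An *aware algorithm* is a measurable, possibly randomized, map $\mathcal A(y,k,s)$ that takes data, a sparsity $k$ and a noise level $s$, and returns a set of $k$ indices. For a given $\beta$, its error probability at noise level $s'$, when it is told $k_0$ and $s$, is
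$$PE(s',s)=\mathbb P\big(\mathcal A(\mu+s'\xi,k_0,s)\ne S\big),\qquad \xi\sim\mathcal N(0,I_n).$$

The algorithm may depend on $X$ and may ignore $k$ or $s$. An output of the wrong size can be replaced by $\{1,\dots,k\}$ without increasing $PE$, so every support estimator is covered.

**Definition 2.** A *rival* is a set $T\ne S$ with $|T|\le k_0$. Put $q_T=|S\setminus T|\ge1$. The *margin* and the *weak margin* are the following minima over rivals, taken to be infinite when $k_0=0$:
$$\kappa=\min_T\frac{\|P_T^\perp\mu\|^2}{q_T},\qquad \tilde\kappa=\min_T\frac{\|P_T^\perp\mu\|^2}{\sqrt{q_T\log(eq_T)}}.$$

The first is the usual identifiability margin of best subset selection (Shen et al., 2012). We call $\kappa/\sigma^2$ the SNR. For orthonormal columns, $\kappa=\beta_{\min}^2$. In general,
$$\tilde\kappa\ge\kappa\ge\phi_{2k_0}\beta_{\min}^2,\tag{1}$$
because $P_T^\perp\mu=Xb$ for a $2k_0$-sparse vector $b$ that agrees with $\beta$ on $S\setminus T$.

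### 2.2 Behaviour of RRT on correlated designs

Let $r^k$ be the residual after $k$ steps of OMP, and let $RR(k)=\|r^k\|/\|r^{k-1}\|$. RRT returns the OMP support at the last step $k\le k_{\max}$ for which
$$RR(k)^2\le F^{-1}_{\frac{n-k}2,\frac12}\Big(\frac{\alpha}{k_{\max}(p-k+1)}\Big).\tag{2}$$
Theorem 2 of Kallummil and Kalyani (2018) asserts that, for every design, the probability that (2) occurs after OMP has covered $S$ is at most $\alpha$. Its proof treats the noise as still Gaussian after conditioning on the selected support. The gap cannot be repaired.

**Theorem 1.** There are matrices $X\in\mathbb R^{n\times n^5}$, with unit norm columns and $\delta_2\to1/2$, for which the following holds. Let $S=\{1\}$. With probability tending to one as $n\to\infty$, OMP selects $S$ in its first step and RRT returns at least three indices. This is uniform over $\beta_1\ge n\sigma$, $\alpha\in[1/n,1]$ and $3\le k_{\max}<n$.

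These matrices satisfy the condition $\delta_{k_0+1}<1/\sqrt{k_0+1}$ of that paper. Hence its Theorems 2, 3, 5(b) and 6(b) are false as stated, as is Theorem 1 of Kallummil and Kalyani (2019).

## 3. Dithered residual ratio thresholding (DRRT)

DRRT adds artificial noise, which we call dither, before it calls the algorithm. It then computes residual ratios of the dither rather than of the response.

### 3.1 Behaviour of the dither residuals

Let $D(\cdot)$ be a standard Brownian motion in $\mathbb R^n$, independent of $w$. It is needed at only finitely many times. For $\tau>0$, define
$$y_\tau=y+D(\tau^2),\qquad g_\tau=D(\tau^2)/\tau,\qquad \theta_\tau=\frac{\tau^2}{\sigma^2+\tau^2}.$$
We regress $g_\tau$ on the columns in $T$ and on $y_\tau$. Put
$$W_\tau(T)=V_T+\mathbb Ry_\tau,\qquad \nu_\tau(T)=n-\dim W_\tau(T),\qquad R_\tau(T)=\operatorname{dist}(g_\tau,W_\tau(T))^2 .$$
These three quantities are observable. Let $\mathcal F_\tau$ be generated by $(y_{\tau'})_{\tau'\ge\tau}$ and the internal randomness of all calls to $\mathcal A$.

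**Theorem 2.** Fix $\tau>0$, let $T,T'$ be $\mathcal F_\tau$-measurable sets, and put $\Lambda_\tau(T)=\theta_\tau\operatorname{dist}(\mu,W_\tau(T))^2/\sigma^2$. The following hold conditionally on $\mathcal F_\tau$.

a) $R_\tau(T)\sim(1-\theta_\tau)\,\chi^2_{\nu_\tau(T)}(\Lambda_\tau(T))$.

b) Let $\nu=\nu_\tau(T\cup T')$ and $d=\nu_\tau(T)-\nu$. If $S\subseteq T\cup T'$ and $\nu,d\ge1$, then
$$\frac{R_\tau(T\cup T')}{R_\tau(T)}\sim\frac{U}{U+Q},$$
where $U\sim\chi^2_\nu$ and $Q\sim\chi^2_d(\Lambda_\tau(T))$ are independent. If $S\subseteq T$, this law is $\mathbb B(\nu/2,d/2)$.

The Beta law is therefore exact however the sets were chosen, and no union bound over columns is needed. The algorithm sees a share $1-\theta_\tau$ of the SNR, and the tests receive the share $\theta_\tau$.

Two difficulties remain. First, $\theta_\tau$ depends on the unknown $\sigma$. Second, a false set chosen from the data may have $\mu\in W_\tau(T)$ although $\mu$ is far from $V_T$. The test then has no power. Steps 2 and 3 below deal with these difficulties in turn.

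### 3.2 DRRT framework

DRRT has an error budget $\alpha\in(0,1/2]$, a target share $\theta\in(0,1)$, an integer grid resolution $m\ge1$ and a numerical range $B\ge1$. Define
$$L=\log\frac{72m}{\alpha},\qquad \ell=L+\log(nB),\qquad \omega=\frac{15}{\theta}\sqrt{\frac\ell n},\qquad \tau_j=e^{j\omega/m},$$
$$J=\lceil Bm/\omega\rceil,\qquad k_{\max}=\min(p,\lfloor n/4\rfloor),\qquad \alpha_i=\frac{\alpha}{12m(i+1)(i+2)}\quad(i\ge0).$$

> **Algorithm 1: Dithered residual ratio thresholding**
>
> **Input:** $y$, $X$ and an aware algorithm $\mathcal A$.
>
> **Step 1.** For $|j|\le J+2m$ and $0\le k\le k_{\max}$, compute $T_{j,k}=\mathcal A(y_{\tau_j},k,\tau_j/\sqrt\theta)$.
>
> **Step 2.** Let $\hat\jmath$ be the smallest $j\in[-J,J]$ such that, for some $k$,
> $$R_{\tau_j}(T_{j,k})\le(1-\theta)(1+\theta\omega/2)\,\nu_{\tau_j}(T_{j,k}).$$
> If there is none, set $\hat\jmath=\infty$ and return $\emptyset$.
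>
> **Step 3.** Put $a=m\lfloor\hat\jmath/m\rfloor$. Form the list $\mathcal L_a=\{T_{j,k}:a\le j<a+2m,\ 0\le k\le k_{\max}\}$. Set the test level to $\tau=e^{-1/\sqrt L}\tau_a$.
>
> **Step 4.** With $\nu$ and $d$ as in Theorem 2, say that $T'$ *refutes* $T$ if $|T'|\ge|T|$, $\nu,d\ge1$ and
> $$R_\tau(T\cup T')/R_\tau(T)\le F^{-1}_{\nu/2,\,d/2}(\alpha_{|T'|-|T|}).$$
>
> **Output:** A smallest member $\hat S$ of $\mathcal L_a$ that no member refutes, or $\emptyset$ if there is none.

The ideal dither level is $\tau_*=\sigma\sqrt{\theta/(1-\theta)}$, for which $\theta_{\tau_*}=\theta$. Let $j^*$ be the smallest integer with $\tau_{j^*}\ge\tau_*$. Step 2 finds this level because, by Theorem 2(a), no set predicts the dither systematically better than the true support does.

**Theorem 3.** Assume $\omega\le1/2$, $k_0\le n/4$ and $|\log\tau_*|\le B$. With probability at least $1-\alpha/6$, both of the following hold.

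a) $\hat\jmath\ge j^*-m$.

b) If $T_{j^*,k_0}=S$, then $\hat\jmath\le j^*$.

On this event, $\hat\sigma=\tau_{\hat\jmath}\sqrt{(1-\theta)/\theta}$ is at least $e^{-\omega}\sigma$, however much $\mathcal A$ overfits. If the one call $T_{j^*,k_0}$ succeeds, then $|\log(\hat\sigma/\sigma)|\le\omega$.

*Remark 1.* DRRT makes $O(mBn^{3/2})$ calls to $\mathcal A$ and solves polynomially many least squares problems. The range $B$ enters the other conditions only through $\log B$, and $B=750$ covers every positive double precision number.

## 4. Analytical results for DRRT

We begin with the finite sample guarantee.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $\mathcal A$ be any aware algorithm and $X$ any matrix. Assume $k_0\le n/4$, $|\log\tau_*|\le B$, and one of the following two conditions.

(A) $\ n\ge C\ell^2/\theta^4$ and $\theta^2\tilde\kappa/\sigma^2\ge CL^{3/2}$.

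(B) $\ n\ge C\ell^3(\ell+\log p)^2/\theta^4$ and $\theta\kappa/\sigma^2\ge8L+C\sqrt L$.

Then, with $s_*=\sigma/\sqrt{1-\theta}$,
$$\mathbb P(\hat S\ne S)\le\alpha+\sup\big\{PE(s',s):\ s_*\le s'\le s\le e^{\omega/m}s_*\big\}.\tag{3}$$

The bound holds for each signal separately. It compares DRRT with the actual error probability of $\mathcal A$, so any guarantee for $\mathcal A$ can be inserted on the right. The margin conditions contain no $\log p$ term, and condition (A) does not involve $p$ at all.

*Remark 2.* The proof under (A) uses only that the models form a finite family of subspaces. It applies to any such family, with dimension in place of cardinality and $q_T=\dim(V_S+V_T)-\dim V_T$. This covers block sparsity, multiple measurement vectors, change points, and outlier detection in regression.

### 4.1 The extra SNR is additive

Say that $\mathcal A$ has *requirement* $(\lambda_*,\varepsilon)$ on a set of signals if, for every signal in the set, $PE(s',s)\le\varepsilon$ whenever $s'\le s$ and $\kappa/s^2\ge\lambda_*$. This is the usual form of guarantee for an algorithm that uses $k_0$, an upper bound on the noise level, or both.

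**Theorem 5.** Suppose $\mathcal A$ has requirement $(\lambda_*,\varepsilon)$, with $\lambda_*>0$, on a set of signals of sparsity at most $n/4$. Run DRRT with $m=1$ and $\theta=\Pi/(\lambda_*+\Pi)$, where $\Pi=8L+C\sqrt L$. Assume $|\log\tau_*|\le B$ and $n\ge C'\ell^3(\ell+\log p)^2/\theta^4$, where $C'$ is an absolute constant. Then $\mathbb P(\hat S\ne S)\le\varepsilon+\alpha$ for every signal in the set such that
$$\frac{\kappa}{\sigma^2}\ \ge\ \lambda_*+\Pi+1\ =\ \lambda_*+8\log\frac1\alpha+O\Big(\sqrt{\log\tfrac1\alpha}\Big).$$

A typical requirement is $\lambda_*\asymp\log p$. The sample size condition is then polylogarithmic in $p$, and for fixed $\alpha$ the extra SNR is bounded.

### 4.2 Large sample behaviour of DRRT

The next result needs no information about $\lambda_*$. It also covers algorithms that work only when told the exact noise level.

**Theorem 6.** Run DRRT with $\alpha=1/\log n$, $\theta=1/\log\log n$, $m=\lceil\log n\rceil$ and $B=2n$. The following hold as $n\to\infty$, uniformly over $p$, $X$, $\mathcal A$, signals with $k_0\le n/4$, and $\sigma\in[e^{-n},e^n]$.

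a) If $\tilde\kappa/\sigma^2\ge(\log\log n)^4$, then
$$\mathbb P(\hat S\ne S)\le\sup_{\sigma\le s\le(1+\theta)\sigma}PE(s,s)+o(1).$$

b) Let $X$ have $p\ge n$ unit norm columns, and let $0<\varepsilon\le1/2$. Let $\rho_k$ be the infimum of those $\rho$ for which some estimator that knows $k$ and $\sigma$ has error at most $\varepsilon$ whenever $k_0=k$ and $\beta_{\min}\ge\rho\sigma$. There is a single estimator, using neither $k_0$ nor $\sigma$, whose error is at most $\varepsilon+o(1)$ whenever $k_0\ge1$, $\phi_{2k_0}\ge(\log n)^{-1/2}$ and
$$\beta_{\min}\ge(1+\theta)^2\rho_{k_0}\,\sigma .$$

Part b) says that the aware and oblivious minimax thresholds agree to first order, for each such design and for all these sparsities at once. No formula for the threshold is needed.

*Remark 3.* Part a) restores the large sample guarantee claimed for RRT. Suppose the columns have unit norm and $\delta_{k_0+1}<1/\sqrt{k_0+1}$. Averaging the form $b^\top(X^\top X-I)b$ over subsets of $k_0+1$ coordinates gives $\delta_{2k_0}\le\frac{2k_0-1}{k_0}\delta_{k_0+1}<\sqrt3/2$. Hence $\kappa\ge\beta_{\min}^2/8$ by (1). Lemma 1 of Kallummil and Kalyani (2018) states that $k_0$ steps of OMP recover $S$ when $\|w\|\le\epsilon_{omp}$, for an explicit $\epsilon_{omp}\le\beta_{\min}$. So, in the setting of Theorem 6, DRRT applied to OMP is consistent once $(1+2\theta)\sigma\sqrt n\le\epsilon_{omp}$. The assumption $\log p=o(n)$ is not needed.

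### 4.3 The extra SNR is necessary

The following lower bounds hold even for estimators that know $\sigma$ and lack only $k_0$.

**Theorem 7.** Let $X$ have orthonormal columns and let $n\ge4p$.

a) On the signals $\{0,e_1\}$, some aware algorithm has requirement $(1,0)$. Any estimator with error at most $\alpha$ at both signals needs
$$\kappa/\sigma^2\ge4\Phi^{-1}(1-\alpha)^2=(8-o(1))\log(1/\alpha)\qquad(\alpha\to0),$$
where $\kappa=1$ is the margin of $e_1$.

b) Fix $0<c<4$. For all sufficiently small $\alpha$, and then all sufficiently large $p$, the following holds on the signals $\{0,1\}^p$. Some aware algorithm has requirement $(\lambda_*,\alpha)$ with $\lambda_*\sim8\log p$. At $1/\sigma^2=\lambda_*+c\log(1/\alpha)$, every estimator has worst case error greater than $2\alpha$.

By a), the constant 8 in Theorem 5 cannot be lowered, and Theorem 4 cannot hold without a margin condition. By b), the additive loss persists even when $\lambda_*$ is far larger than $\log(1/\alpha)$.

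## 5. Conclusions

For exact support recovery in white Gaussian noise, knowledge of $k_0$ and of the noise level is worth at most an additive constant in SNR, under the sample size condition of Theorem 5. One reduction achieves this for every algorithm, whether or not its supports are nested. This answers the question raised by Kallummil and Kalyani (2018).

The constants $C$ and $C'$ are large, and we make no claim about performance at small $n$. The constant 8 is optimal among bounds valid for all $\lambda_*$. When $\lambda_*\gg\log(1/\alpha)$, our results place the best constant between 4 and 8.

## 6. Supplementary Materials: Proofs of Theorems 1–7

### Appendix A: Proof of Theorem 1

Let $p=n^5$. Let $G_2,\dots,G_p$ be independent standard Gaussian vectors in $\operatorname{span}(e_3,\dots,e_n)$, and put $u_j=G_j/\|G_j\|$. The columns of $X$ are
$$x_1=e_1,\qquad x_j=(e_2+u_j)/\sqrt2\quad(j\ge2).$$
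All $o(1)$ terms below are in probability, jointly over $X$ and $w$.

For $u$ uniform on the unit sphere of $\mathbb R^N$, the first coordinate satisfies (Ball, 1997, Lemma 2.2)
$$\mathbb P(u_{(1)}^2\ge x)=F_{\frac{N-1}2,\frac12}(1-x)\le2e^{-Nx/2}.\tag{4}$$
By (4), chi-square concentration and a union bound, $\langle u_i,u_j\rangle=o(1)$ and $\|G_j\|=(1+o(1))\sqrt n$ uniformly over $i\ne j$. Thus $\langle x_i,x_j\rangle=1/2+o(1)$ uniformly over distinct $i,j\ge2$. Since $\delta_2$ is the largest absolute inner product of two columns, $\delta_2=1/2+o(1)$.

By scaling, take $\sigma=1$. If $\|w\|<n/2$, OMP first selects column 1, and $r^1=w-w_1e_1$. The later steps do not depend on $\beta_1$.

Let $\bar w$ be the projection of $w$ onto $\operatorname{span}(e_3,\dots,e_n)$. Then $\langle u_j,w\rangle=\zeta_j\|\bar w\|/\|G_j\|$, where the $\zeta_j=\langle G_j,\bar w\rangle/\|\bar w\|$ are independent standard normals given $w$. Hence the correlations $\gamma_j=\langle x_j,r^1\rangle$ satisfy
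$$\max_j\gamma_j=(1+o(1))\sqrt{\log p},\qquad \min_j\gamma_j=-(1+o(1))\sqrt{\log p}.$$

The second step selects an index $i$ at one of these extremes, and $r^2=r^1-\gamma_ix_i$. For the index $j$ at the other extreme,
$$|\langle x_j,r^2\rangle|=|\gamma_j-\gamma_i\langle x_i,x_j\rangle|=(3/2+o(1))\sqrt{\log p}.$$
The third selected column has at least this correlation with $r^2$. Its squared distance from $\operatorname{span}(x_1,x_i)$ is $3/4+o(1)$. Therefore
$$\|r^2\|^2-\|r^3\|^2\ge(3-o(1))\log p=(15-o(1))\log n.$$

Since $\|r^2\|^2\le(1+o(1))n$, inequality (4) with $N=n-2$ gives
$$F_{\frac{n-3}2,\frac12}\big(RR(3)^2\big)\le n^{-7.5+o(1)}<n^{-7}\le\frac{\alpha}{k_{\max}(p-2)}$$
with probability tending to one. So (2) holds at $k=3$. Markov's inequality, applied to the failure probability given $X$, yields a deterministic sequence of matrices. ∎

### Appendix B: Proof of Theorem 2 and a power bound

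Put $s^2=\sigma^2+\tau^2$, $z=w+\tau g_\tau=y_\tau-\mu$ and $\xi=(\sigma g_\tau-\tau w/\sigma)/s$. The vector $\xi$ is standard normal and uncorrelated with $z$, hence independent of it. The increments of $D$ after time $\tau^2$, and the randomness of $\mathcal A$, are independent of $(w,g_\tau)$. So $\xi$ is independent of $\mathcal F_\tau$.

Direct substitution gives $g_\tau=(\tau/s^2)z+(\sigma/s)\xi$. For any $\mathcal F_\tau$-measurable orthogonal projection $P$ with $Py_\tau=0$, it follows that
$$Pg_\tau=\sqrt{1-\theta_\tau}\;P\big(\xi-\sqrt{\theta_\tau}\,\mu/\sigma\big).$$
Projecting onto $W_\tau(T)^\perp$ proves a).

For b), let $P_1$ project onto $W_\tau(T\cup T')^\perp$ and $P_2$ onto $W_\tau(T\cup T')\cap W_\tau(T)^\perp$. Their ranges are orthogonal and have dimensions $\nu$ and $d$. Both annihilate $y_\tau$. Since $S\subseteq T\cup T'$, we have $P_1\mu=0$ and $\|P_2\mu\|=\operatorname{dist}(\mu,W_\tau(T))$. The ratio in b) equals $\|P_1g_\tau\|^2/(\|P_1g_\tau\|^2+\|P_2g_\tau\|^2)$, which proves the claim. ∎

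We shall use that $\chi^2_d(\Lambda)$ is stochastically larger than $\chi^2_d$. We also use Lemma 1 of Laurent and Massart (2000):
$$\mathbb P(\chi_d^2\ge d+2\sqrt{dx}+2x)\le e^{-x},\qquad \mathbb P(\chi_d^2\le d-2\sqrt{dx})\le e^{-x}.\tag{5}$$

**Lemma 1.** Let $U\sim\chi^2_\nu$ and $Q\sim\chi^2_d(\Lambda)$ be independent, with $d\ge1$. Let $b\in(0,1)$, $x\ge\log(3/b)$ and $\nu\ge\max(d,64x^2)$. If $\Lambda\ge8x+28\sqrt{dx}$, then
$$\mathbb P\big(U/(U+Q)\le F^{-1}_{\nu/2,d/2}(b)\big)\ge1-b.$$

*Proof.* The event is $\{Q\ge tU\}$, where $t$ is the upper $b$-quantile of $Q/U$ when $\Lambda=0$. Put $u=\sqrt{x/\nu}$, so that $u\le1/(8\sqrt x)\le1/8$. By (5) and $2e^{-x}<b$,
$$t\le\frac{d+2\sqrt{dx}+2x}{\nu(1-2u)}.$$
Except with probability $e^{-x}$, we have $U\le\nu(1+2u+2u^2)\le\nu(1-2u)(1+6u)$. Since $ud\le\sqrt{dx}$ and $ux\le\sqrt{dx}/8$, this gives
$$tU\le(1+6u)(d+2\sqrt{dx}+2x)\le d+2x+11\sqrt{dx}.$$

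Write $Q=(\sqrt\Lambda+\xi_1)^2+\chi^2_{d-1}$, with $\xi_1\sim\mathcal N(0,1)$. Except with probability $2e^{-x}$,
$$Q\ge(\sqrt\Lambda-\sqrt{2x})^2+d-3\sqrt{dx}.$$
It therefore suffices that $\sqrt\Lambda\ge\sqrt{2x}+(2x+14\sqrt{dx})^{1/2}$. The square of the right side is at most $8x+28\sqrt{dx}$. The total failure probability is at most $3e^{-x}\le b$. ∎

### Appendix C: Proof of Theorem 3

The condition $\omega\le1/2$ forces $n\ge3600$. Every $\nu=\nu_{\tau_j}(T)$ with $|T|\le n/4$ is then at least $n/2$. The range condition gives $|j^*|\le J$.

Let $j<j^*-m$. Then $\tau_j<e^{-\omega}\tau_*$. Using $1-e^{-2\omega}\ge\omega$, we get
$$1-\theta_{\tau_j}>\frac{1-\theta}{1-\theta(1-e^{-2\omega})}\ge(1-\theta)(1+\theta\omega).$$
The set $T_{j,k}$ is $\mathcal F_{\tau_j}$-measurable. By Theorem 2(a) and (5), its conditional probability of passing Step 2 is at most
$$\mathbb P\Big(\chi^2_\nu\le\nu\,\frac{1+\theta\omega/2}{1+\theta\omega}\Big)\le\mathbb P\big(\chi^2_\nu\le\nu(1-\theta\omega/3)\big)\le e^{-\nu\theta^2\omega^2/36}\le e^{-3\ell}.$$

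At level $j^*$ we have $\theta_{\tau_{j^*}}\ge\theta$ and $\Lambda_{\tau_{j^*}}(S)=0$. So the fixed set $S$ fails the inequality of Step 2 with probability at most
$$\mathbb P\big(\chi^2_\nu>\nu(1+\theta\omega/2)\big)\le e^{-\nu\theta^2\omega^2/36}\le e^{-3\ell}.$$

Since $1/\omega\le\sqrt n/15$, the number of events considered is at most $(2J+1)(k_{\max}+1)+1\le n^{3/2}mB$. Their total probability is at most $n^{3/2}mB\,e^{-3\ell}\le\alpha/6$. Outside them, a) and b) both hold. ∎

### Appendix D: Proof of Theorem 4

Here $c$ denotes absolute constants that do not depend on $C$. Put $\gamma=1/\sqrt L\le1/2$, and note that $4\le L\le\ell$. Both (A) and (B) imply $n\ge C\ell^2/\theta^4$. For large $C$, this gives $\omega\le\gamma/4$.

**Reduction to a fixed level.** The call $T_{j^*,k_0}$ is told the level $s=\tau_{j^*}/\sqrt\theta$, which lies in $[s_*,e^{\omega/m}s_*]$. Its data have noise level $s'=(\sigma^2+\tau_{j^*}^2)^{1/2}$, which lies in $[s_*,s]$. So this call fails with probability at most the supremum in (3).

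Suppose that it succeeds and that the event of Theorem 3 holds. Then $j^*-m\le\hat\jmath\le j^*$. Hence $a$ is one of the two multiples of $m$ in $(j^*-2m,j^*]$, and $S\in\mathcal L_a$. The output is $S$ unless one of the following occurs:

- $E_1(a)$: some member of $\mathcal L_a$ refutes $S$.
- $E_2(a)$: some rival in $\mathcal L_a$ is not refuted by $S$.

We show that $\mathbb P(E_1(a))\le\alpha/6$ and $\mathbb P(E_2(a))\le\alpha/4$ for each of the two *deterministic* values of $a$. We never condition on $\hat\jmath$. A union bound then proves (3), since $\alpha/6+2(\alpha/6+\alpha/4)=\alpha$.

Fix such an $a$. For the rest of the proof, put $\tau=e^{-\gamma}\tau_a$, $s^2=\sigma^2+\tau^2$ and $z=y_\tau-\mu$. Since $\tau\ge e^{-\gamma-2\omega}\tau_*$,
$$\theta_\tau\ge e^{-3\gamma}\theta\ge\theta/5.\tag{6}$$
The list $\mathcal L_a$ is measurable with respect to $\mathcal F_{\tau_a}\subseteq\mathcal F_\tau$. It has at most $2m$ members of each size.

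**The true support is not refuted.** By Theorem 2(b) with $T=S$, a member of size $k_0+i$ refutes $S$ with conditional probability at most $\alpha_i$. Hence
$$\mathbb P(E_1(a))\le2m\sum_{i\ge0}\alpha_i=\alpha/6.$$

**Every rival has large noncentrality.** For a rival $T$, put $q=q_T$, $\Delta=\|P_T^\perp\mu\|>0$, $v=P_T^\perp\mu/\Delta$ and $t=\langle z,v\rangle$. Let $\zeta$ be the projection of $z$ onto $(V_T+\mathbb R\mu)^\perp$. Then $P_T^\perp y_\tau=(\Delta+t)v+\zeta$. The distance from $\mu$ to $W_\tau(T)$ is the distance from $\Delta v$ to the line spanned by this vector. When $\zeta\neq0$, this gives
$$\operatorname{dist}(\mu,W_\tau(T))^2=\frac{\Delta^2\|\zeta\|^2}{(\Delta+t)^2+\|\zeta\|^2}.\tag{7}$$

We now use the gap between $\tau$ and $\tau_a$ to bound $\|\zeta\|$ from below. Given $\mathcal F_{\tau_a}$, the list is fixed. The vector $z$ is then Gaussian with independent coordinates, each of variance
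$$\frac{s^2(\tau_a^2-\tau^2)}{\sigma^2+\tau_a^2}\ge\tau^2(1-e^{-2\gamma})\ge\gamma\theta_\tau s^2 .$$
The space $(V_T+\mathbb R\mu)^\perp$ has dimension at least $n/2$. By stochastic domination and (5), except with probability $2mne^{-n/32}$,
$$\|\zeta\|^2\ge\gamma\theta_\tau s^2n/4\quad\text{for every rival in }\mathcal L_a.\tag{8}$$

We also need two bounds on $t$. First, $t^2\le\|z\|^2\le2ns^2$ except with probability $e^{-n/8}$. Second, $t\sim\mathcal N(0,s^2)$ for each fixed rival. A rival with $q_T=q$ has $|T\setminus S|\le q$, so there are at most $(2p^2)^q$ of them. Except with probability $2\sum_{q\ge1}e^{-q\ell}\le4e^{-\ell}$, every rival therefore has $t^2\le2s^2q(\ell+\log(2p^2))$. Together,
$$t^2/s^2\le\min\{2n,\ c\,q(\ell+\log p)\}\quad\text{for every rival}.\tag{9}$$

Let $\mathcal G\in\mathcal F_\tau$ be the event that (8) and (9) hold. For large $C$, $\mathbb P(\mathcal G^c)\le\alpha/12$. On $\mathcal G$, equations (6)–(8) and $\sigma\le s$ show that $\Lambda=\Lambda_\tau(T)$ satisfies
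$$\frac1\Lambda\le\frac{e^{3\gamma}\sigma^2}{\theta\Delta^2}+\frac{200}{\gamma\theta^2n}\Big(1+\frac{\sigma^2}{\Delta^2}\cdot\frac{t^2}{s^2}\Big)\tag{10}$$
for every rival $T\in\mathcal L_a$.

Put $x=L+2\log(q+1)\le2\ell$ and $M=8x+28\sqrt{qx}$. Using $q\le n/4$, $L\ge4$ and $x/q\le L+2$, we have
$$M\le c\sqrt{n\ell},\qquad M\le cL\sqrt{q\log(eq)},\qquad M\le q\,(8L+43\sqrt L).\tag{11}$$
We claim that $\Lambda\ge M$ on $\mathcal G$.

Under (A), insert $t^2/s^2\le2n$ in (10) and use the first two bounds in (11). For large $C$,
$$\frac M\Lambda\le\frac{c\sqrt L}{\theta^2}\Big(\frac{M\sigma^2}{\Delta^2}+\frac Mn\Big)\le c\Big(\frac{L^{3/2}\sigma^2}{\theta^2\tilde\kappa}+\frac{\ell}{\theta^2\sqrt n}\Big)\le1 .$$

Under (B), we have $\Delta^2\ge q\kappa\ge q\sigma^2$. Insert the second bound of (9) in (10), and use the first and third bounds in (11):
$$\frac M\Lambda\le\frac{e^{3\gamma}(8L+43\sqrt L)}{\theta\kappa/\sigma^2}+\frac{c\sqrt\ell\,(\ell+\log p)}{\gamma\theta^2\sqrt n}.$$
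The second term is at most $\gamma$, by the sample size condition and $\gamma^{-2}=L\le\ell$. The first is at most $1-\gamma$, because
$$\frac{e^{3\gamma}}{1-\gamma}(8L+43\sqrt L)\le(1+c/\sqrt L)(8L+43\sqrt L)\le8L+C\sqrt L .$$
This proves the claim.

**Every rival is refuted.** Condition on $\mathcal F_\tau$ and assume $\mathcal G$. Let $T\in\mathcal L_a$ be a rival, and put $i=k_0-|T|\le q$. Apply Theorem 2(b) with $T'=S$. Since $\Lambda>0$, we have $1\le d\le q\le n/4$. Also $\nu\ge n/2-1\ge\max(d,64x^2)$ for large $C$, and
$$x\ge\log\big(72m(i+1)^2/\alpha\big)\ge\log(3/\alpha_i).$$
By Lemma 1, $S$ fails to refute $T$ with conditional probability at most $\alpha_i$. Therefore
$$\mathbb P(E_2(a))\le\frac\alpha{12}+2m\sum_{i\ge0}\alpha_i=\frac\alpha4 .\qquad∎$$

### Appendix E: Proof of Theorem 5

We have $\theta\kappa/\sigma^2\ge\theta(\lambda_*+\Pi)=\Pi$, so (B) holds when $C'\ge C$. For large $C'$,
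$$\omega(\lambda_*+\Pi)=\frac{15\,\Pi}{\theta^2}\sqrt{\frac\ell n}\le\frac14 .$$
Hence $e^{2\omega}\le1+4\omega\le1+1/(\lambda_*+\Pi)$. Every $s$ in (3) therefore satisfies
$$\frac{\kappa}{s^2}\ge e^{-2\omega}(1-\theta)(\lambda_*+\Pi+1)\ge(1-\theta)(\lambda_*+\Pi)=\lambda_* .$$
The supremum in (3) is thus at most $\varepsilon$. ∎

### Appendix F: Proof of Theorem 6

a) Here $L=O(\log\log n)$ and $\ell=O(\log n)$. So (A) and the range condition hold for large $n$. Put $h=\omega/m$. Then $h\sqrt n=O(\log\log n/\sqrt{\log n})\to0$.

Let $s'=e^{-u}s$ with $0\le u\le h$. The Kullback–Leibler divergence of $\mathcal N(\mu,s'^2I_n)$ from $\mathcal N(\mu,s^2I_n)$ is $\frac n2(e^{-2u}-1+2u)\le nh^2$. Pinsker's inequality gives
$$PE(s',s)\le PE(s,s)+h\sqrt{n/2}.$$
Finally, $e^hs_*\le(1+\theta)\sigma$ for large $n$. The claim follows from (3).

b) We first bound $\rho_k$ from below, for $1\le k\le n/4$. Take $\sigma=1$ and the $N=p-k+1\ge n/2$ signals $\rho(e_1+\dots+e_{k-1}+e_j)$ with $j\ge k$. Each of their laws has divergence $\rho^2/2$ from the law under $\rho(e_1+\dots+e_{k-1})$. By Fano's inequality, error at most $1/2$ requires $\frac12\log N\le\rho^2/2+\log2$. Thus $\rho_k^2\ge\log(n/8)$.

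For each $k$ with $\rho_k<\infty$, choose an estimator $\hat S_k$ whose error at unit noise is at most $\varepsilon$ whenever $k_0=k$ and $\beta_{\min}\ge(1+\theta)\rho_k$. Define $\mathcal A(y,k,s)=\hat S_k(y/s)$, with arbitrary outputs for the other values of $k$. Apply DRRT to $\mathcal A$.

For the signals in the statement, $PE(s,s)\le\varepsilon$ for all $s\le(1+\theta)\sigma$. By (1), $\tilde\kappa/\sigma^2\ge\log(n/8)/\sqrt{\log n}$, which exceeds $(\log\log n)^4$ for large $n$. Part a) completes the proof. ∎

### Appendix G: Proof of Theorem 7

The statistic $X^\top y=\beta+\sigma\xi$, with $\xi\sim\mathcal N(0,I_p)$, is sufficient when $\sigma$ is known. Every nonzero signal considered has $\kappa=1$.

a) The algorithm that returns $\{1,\dots,k\}$ never errs on these two signals. By the Neyman–Pearson lemma, the two error probabilities of any estimator sum to at least $2\bar\Phi(1/(2\sigma))$. Both can be at most $\alpha$ only if $1/\sigma\ge2\Phi^{-1}(1-\alpha)$.

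b) Put $r(\lambda)=p\,\bar\Phi(\sqrt\lambda/2)$. Choose $\eta$ with $1/2<\eta<1-c/8$, and define $\lambda_*$ by $r(\lambda_*)=\alpha^\eta$. Then $\lambda_*\sim8\log p$ as $p\to\infty$.

The aware algorithm returns the $k$ largest coordinates of $X^\top y$. It cannot err when $k_0\in\{0,p\}$. Otherwise put $u=\sqrt{\lambda_*}/2$. At any SNR of at least $\lambda_*$, an error implies $M_0+M_1\ge2u$, where
$$M_0=\max_{j\notin S}\xi_j,\qquad M_1=\max_{j\in S}(-\xi_j)$$
are independent.

Let $r=r(\lambda_*)$ and $H=-(\log\bar\Phi)'(u)$. Concavity of $\log\bar\Phi$ gives $\mathbb P(M_i\ge u+t)\le re^{-Ht}$ for every real $t$. So $H(M_i-u)$ is stochastically dominated by $\log r+Z_i$, where $Z_0,Z_1$ are independent standard exponentials. The error of the aware algorithm is at most
$$\mathbb P\big(Z_0+Z_1\ge2\log(1/r)\big)=r^2\big(1+2\log(1/r)\big).$$
This is at most $\alpha$ for small $\alpha$, because $2\eta>1$.

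For the lower bound, draw $\beta$ uniformly from $\{0,1\}^p$ and let $\lambda=1/\sigma^2=\lambda_*+c\log(1/\alpha)$. The Bayes rule thresholds each coordinate at $1/2$. Its success probability is $(1-r(\lambda)/p)^p\le e^{-r(\lambda)}$. As $p\to\infty$, the Gaussian tail asymptotics give $r(\lambda)\to\alpha^{\eta+c/8}$. Since $\eta+c/8<1$, we have $1-\exp(-\alpha^{\eta+c/8})>2\alpha$ for small $\alpha$. The worst case error of any estimator is at least the Bayes error. ∎
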